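# The exact cost of density control in large swarms with leader–follower plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swarm whose members take turns at leading should need fewer leaders. We determine how many it needs, and at what cost, for noisy interacting agents on a torus, with a bounded, almost everywhere continuous kernel and a smooth positive target density. Suppose that the fraction of agents able to switch role exceeds the known steady-state threshold. A convex program then describes exactly the leader fractions, role turnovers and control efforts with which a large, suitably initialized swarm can be held at the target over diverging horizons. The lower bound covers all nonanticipating strategies. A bounded static feedback approaches it from every initial state, over an infinite horizon, in two cases: fully plastic swarms with a $C^1$ kernel, and Lipschitz interaction potentials under which the non-plastic agents do not attract one another too strongly. In the first case the feedback is decentralized, and at every swarm size the agents converge to independent samples of the target, at a rate independent of the size and of the interaction. With unrestricted effort, the leader fraction can vanish exactly when the turnover reaches an explicit critical value. For nondegenerate targets, a small turnover $s$ saves a leader fraction of order $s$, $s\log(1/s)$ and $s^{2/d}$ in dimensions $1$, $2$ and $d\ge3$.

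## 1 Introduction

Migrating birds take turns at the front of the flock, so that no individual bears the cost of leading for long [1]. Maffettone, Boldini, di Bernardo and Porfiri [2] brought this behavioral plasticity into density control. In their continuum model, leaders are steered, plastic followers may become leaders, and non-plastic followers may not. They find a threshold $\hat p$ that the plastic fraction $p$ must exceed for the target to be a steady state with positive densities. They also give a feedback that converges as long as the leaders' density stays positive. Two questions remain.

First, the benefit of plasticity is not quantified. Role switching is meant to relieve the leaders, but it is not known how many leaders it saves, how often roles must change, or what happens to the control effort. Second, the guarantees concern a continuum. The switching rates of [2] involve second derivatives of estimated densities and have no guaranteed sign, and finite swarms are only simulated. Certification at finite size is named in [3] as the leading open challenge of this approach.

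Earlier work gives feasibility conditions for fixed roles [4], and mean-field limits and finite-horizon optimal controls for transient leadership [5,6]. Non-interacting switching diffusions are stabilized in [7], and the least energy needed to maintain the distribution of a Markov chain is found in [8]. The closest finite-size guarantee that we know is due to Kalise, Moschen and Pavliotis [9]. Their finite-rank feedback actuates every agent of a gradient system and stabilizes it locally, for a time exponential in the number $N$ of agents. In our setting most agents cannot be actuated, so the forces acting on them cannot be cancelled.

Here we address both questions directly for the $N$-agent system.

1. We characterize all feasible combinations of leader fraction, turnover and effort in the large-swarm limit, for every bounded, almost everywhere continuous kernel and every $p>\hat p$ (Theorem 4).
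2. For $p=1$ and $C^1$ kernels, we give a decentralized feedback whose invariant law is exactly a product law, for every $N$. It converges globally at a rate independent of $N$ and of the interaction, and it approaches every feasible combination (Theorems 2 and 4). A variant covers non-plastic followers and Morse-type kernels under a bound on self-attraction (Theorem 3).
3. We find the critical turnover at which the leader fraction can vanish, the effort that this requires, and, for nondegenerate targets, the saving produced by slow turnover (Theorems 5 and 6).

The design principle is that each agent regards the others as frozen and balances its own forward equation. The imbalance of a follower, which steering cannot remove, is removed by switching.

Correcting an invariant law through jump rates is an idea from the Zig-Zag and Restore samplers [10,11]. We also use occupation measures [12], the modulated free energy of [13], an entropy argument modeled on [14], and the relative entropy method of [15].

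Section 2 states the problem. Section 3 presents the feedback, and Sec. 4 extends it to non-plastic followers. Section 5 proves optimality, Sec. 6 derives the trade-offs, and Sec. 7 concludes.

## 2 Problem Statement

Let $\Omega=(\mathbb R/2\pi\mathbb Z)^d$ and $D>0$. Throughout, the kernel $f:\Omega\to\mathbb R^d$ is bounded, Borel and continuous almost everywhere (a.e.), and the target $\bar\rho$ is a smooth positive probability density. The agents obey

$$
dX_i=(b_i+\lambda_iu_i)\,dt+\sqrt{2D}\,dB_i,\qquad b_i=(f*\mu^N)(X_i),\qquad \mu^N=\frac1N\sum_{j=1}^N\delta_{X_j},\tag{1}
$$

where the $B_i$ are independent Brownian motions. Agent $i$ is a leader when $\lambda_i=1$ and a follower when $\lambda_i=0$. The first $n=\lfloor pN\rfloor$ agents are plastic, with $0<p\le1$, and $\lambda_i\equiv0$ for the others. This is the particle system underlying the continuum model of [2].

A *strategy* consists of an initial law, progressively measurable and locally integrable inputs $u_i$, and adapted càdlàg roles $\lambda_i$. It may be centralized, randomized and dependent on the whole past. A jump of $\lambda_i$ from 0 to 1 is a *promotion*.

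For a horizon $T$, write $\mathrm{Av}[\,\cdot\,]=T^{-1}\mathbb E\int_0^T\cdot\,dt$. The *error* is $\mathrm{Av}[d_1(\mu^N,\bar\rho)]$, where $d_1$ is the 1-Wasserstein distance. The *leader fraction*, *turnover* and *effort* are

$$
\mathsf M=\mathrm{Av}\Big[\frac1N\sum_i\lambda_i\Big],\qquad
\mathsf S=\frac{\mathbb E\,\#\{\text{promotions in }(0,T]\}}{NT},\qquad
\mathsf E=\mathrm{Av}\Big[\frac1N\sum_i\lambda_i|u_i|^2\Big].
$$

**Definition.** Consider a budget $(m,s,E)$ with $m,s\in[0,\infty)$ and $E\in[0,\infty]$.

- It is *feasible* if, along some sequence of strategies with $N\to\infty$ and $T\to\infty$, the error tends to 0 and the upper limits of $\mathsf M,\mathsf S,\mathsf E$ are at most $m,s,E$.
- It is *globally attainable* if, for every $\varepsilon>0$ and all large $N$, some time-invariant feedback with bounded inputs and switching rates has the following property. From every initial state, the error and the three costs have limits as $T\to\infty$, and these are at most $\varepsilon$, $m+\varepsilon$, $s+\varepsilon$ and $E+\varepsilon$.

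Global attainability implies feasibility.

The answer will be expressed through the dynamics of one follower in the field of the target. Set

$$
\bar b=f*\bar\rho,\qquad \mathcal L\phi=D\Delta\phi-\nabla\cdot(\bar b\phi),\qquad \mathcal L^*\psi=D\Delta\psi+\bar b\cdot\nabla\psi .
$$

The field $\bar b$ is smooth. The distributional solutions of $\mathcal L\phi=0$ are therefore the multiples of one smooth positive probability density $h$. Let

$$
\hat p=1-\min_\Omega\frac{\bar\rho}{h},\qquad \bar\eta=(1-p)h,\qquad \sigma=\bar\rho-\bar\eta .
$$

Here $\hat p$ is the threshold of [2], and $\sigma>0$ exactly when $p>\hat p$. Note that $\mathcal L\sigma=\mathcal L\bar\rho$.

A leader density $\ell$ and an integrable control flux $J$ form an *admissible pair* if

$$
0\le\ell\le\sigma,\qquad \nabla\cdot J=\mathcal L\bar\rho .\tag{2}
$$

One possible flux is $J_0=D\nabla\sigma-\bar b\sigma$. The cost of the pair is

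$$
\mathcal C(\ell,J)=\Big(\int\ell,\ \ \frac12\|\mathcal L(\bar\rho-\ell)\|,\ \ \int\frac{|J|^2}{\ell}\Big),\tag{3}
$$

where $0/0=0$ and $\|\cdot\|$ is the total variation norm, equal to the $L^1$ norm on functions. The constraints and all three costs are convex.

We write $H(P|Q)=\int\log(dP/dQ)\,dP$ for measures of equal mass, and $z^\pm=\max(\pm z,0)$. For probability measures we use the entropy inequality

$$
\mathbb E_Pg\le H(P|Q)+\log\mathbb E_Qe^g .\tag{4}
$$

We also use the implication

$$
\mu_k\to\bar\rho\ \text{ weakly}\quad\Longrightarrow\quad \sup_\Omega|f*\mu_k-\bar b|\to0 .\tag{5}
$$

Indeed, if $x_k\to x$, the image of $\mu_k$ under $y\mapsto x_k-y$ converges weakly to a measure that does not charge the discontinuities of $f$. Hence $(f*\mu_k)(x_k)\to\bar b(x)$, and compactness gives (5).

## 3 Control Design

### 3.1 Design of the switching rates

Let $p>\hat p$. A *design* is a smooth admissible pair with $0<\ell<\sigma$, together with a gain $K>0$. Put $\varphi=\sigma-\ell$, so that $\mathcal L\varphi=\mathcal L(\bar\rho-\ell)$. The ideal law of the swarm is

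$$
\nu=\pi^{\otimes n}\otimes h^{\otimes(N-n)},\qquad \pi(x,1)=\ell(x)/p,\quad \pi(x,0)=\varphi(x)/p .
$$

By (4) and Hoeffding's inequality, $\nu$ has the following concentration property.

**(C)** If $H(P|\nu)=o(N)$, then under $P$ the empirical measures of the leaders, plastic followers and non-plastic followers, each normalized by $N$, converge in probability to $\ell$, $\varphi$ and $\bar\eta$.

Each plastic agent computes a scalar $q_i$, specified below. It is promoted and demoted at the nonnegative rates

$$
\kappa_i^{FL}=\frac{q_i^+}{\varphi}+K\frac{\ell}{\sigma},\qquad
\kappa_i^{LF}=\frac{q_i^-}{\ell}+K\frac{\varphi}{\sigma}.\tag{6}
$$

In formulas for agent $i$, functions on $\Omega$ are evaluated at its position $x_i$. Since $\kappa_i^{FL}\varphi-\kappa_i^{LF}\ell=q_i$, the scalar $q_i$ is the net reaction at the ideal densities. The terms in $K$ add some turnover, so we set

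$$
\mathcal C_K=\mathcal C(\ell,J)+\Big(0,\ K\int\frac{\ell\varphi}{\sigma},\ 0\Big).
$$

### 3.2 Stability analysis

Consider any closed loop (1), (6) in which $b_i,u_i,q_i$ are bounded Borel functions of time and positions. It has a unique weak solution by Girsanov's theorem. Let $P_t$ be the law of positions and roles at time $t$.

Let $Q=Z^{-1}e^{-\Xi/D}\nu$ be a probability law, where $\Xi$ is a Lipschitz function of the positions. For any law $P$, let $P^i$ be the conditional law of agent $i$ given all the others, and put

$$
\mathcal H(P)=\sum_i\mathbb E_PH(P^i|Q^i).
$$

Call $Q$ *balanced* if, for every $i$ and every frozen state of the other agents, $Q^i$ is a stationary solution of the forward equation of agent $i$.

Let $\Lambda$ bound the ratio between the maximum and the minimum of the position density of every $Q^i$. Set

$$
\Gamma=\|\nabla\log(\ell/\varphi)\|_\infty,\qquad c=\min\Big\{\frac D\Lambda,\ \frac{2K}{2+\Lambda\Gamma^2}\Big\}.\tag{7}
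$$

**Lemma 1 (Balance implies convergence).** *If $Q$ is balanced, then it is invariant, and $P_t\to Q$ in total variation from every initial law. Suppose also that*

$$
H(P|Q)\le A\,\mathcal H(P)+\zeta\tag{8}
$$

*for all $P$ of finite entropy, with $A\geq 1$ and $0\le\zeta\le AN$. Then*

$$
H(P_t|Q)\le CNe^{-ct/A}+\zeta\qquad(t\ge1),\tag{9}
$$

*where $C$ depends only on $d,D,K,\Lambda,A$ and $\ell/\sigma$.*

**Proof.** *Step 1: dissipation.* Let $R_i$ reverse the role of agent $i$, and let $\kappa_i$ be its current switching rate, with $\kappa_i=0$ for $i>n$. Put $v_i=b_i+\lambda_iu_i-D\nabla_i\log Q$.

The generator is a sum of single-agent generators. Integrating each balance equation over the other agents and summing gives

$$
\sum_i\int\big[v_i\cdot\nabla_i\psi+\kappa_i(R_i\psi-\psi)\big]\,dQ=0\qquad(\psi\in H^1).\tag{10}
$$

Thus $Q$ solves the full forward equation and is invariant.

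That equation is a weakly coupled system of heat equations with bounded lower-order coefficients. By standard parabolic theory [16], $F=dP_t/dQ$ belongs to $L^2_{\rm loc}((0,\infty);H^1)$ and satisfies

$$
\frac d{dt}\int\psi F\,dQ=\sum_i\int\big[-D\nabla_iF\cdot\nabla_i\psi+Fv_i\cdot\nabla_i\psi+F\kappa_i(R_i\psi-\psi)\big]dQ .
$$

We may assume $F\ge\varepsilon>0$. Otherwise, prove (9) for the solution $(1-\varepsilon)P_t+\varepsilon Q$ and use lower semicontinuity.

Test with $\log F$ and subtract (10) with $\psi=F$. Writing $H=H(P_t|Q)$ and $\mathcal I=\sum_i\int|\nabla_iF|^2/F\,dQ$, we obtain

$$
\dot H=-D\mathcal I-\sum_i\int\kappa_i\Big[R_iF-F-F\log\frac{R_iF}{F}\Big]dQ .
$$

The bracket is nonnegative, so for an upper bound we may retain only the terms in $K$ from (6).

Under $Q$, given all other variables, $\lambda_i$ is Bernoulli with parameter $\theta=\ell/\sigma$. Averaged over $\lambda_i$, the retained term equals $K\,\mathrm{Cov}_\theta(F,\log F)$. By Jensen's inequality this is at least $K\,\mathrm{Ent}_{\theta,i}F$. Here $\mathrm{Ent}\,F=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$, and the subscript means that only $\lambda_i$ is averaged. Hence

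$$
\dot H\le-D\mathcal I-K\sum_{i\le n}\int\mathrm{Ent}_{\theta,i}F\,dQ .\tag{11}
$$

*Step 2: one agent.* The uniform measure on $\Omega$ satisfies $\mathrm{Ent}\,G\le\frac12\int|\nabla G|^2/G$. By the Holley–Stroock perturbation lemma, the position marginal of $Q^i$ satisfies the same inequality with constant $\Lambda/2$ [17]. This is all we need for $i>n$.

For $i\le n$, freeze the other agents. Let $F_0,F_1$ be the values of $F$ in the two roles, and let a bar denote the average over $\lambda_i$. Then

$$
\nabla\bar F=\overline{\nabla F}+\theta(1-\theta)(F_1-F_0)\nabla\log(\ell/\varphi).
$$

Pinsker's inequality gives $\mathrm{Ent}_{\theta,i}F\ge2\theta^2(1-\theta)^2(F_1-F_0)^2/\bar F$. Together with Cauchy–Schwarz, this yields

$$
|\nabla\bar F|^2/\bar F\le2\,\overline{|\nabla F|^2/F}+\Gamma^2\,\mathrm{Ent}_{\theta,i}F .
$$

By the chain rule for entropy,

$$
\mathrm{Ent}_{Q^i}F\le\Lambda\int\frac{|\nabla_iF|^2}{F}\,dQ^i+\Big(1+\frac{\Lambda\Gamma^2}2\Big)\int\mathrm{Ent}_{\theta,i}F\,dQ^i .
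$$

Since $\mathcal H(P_t)=\sum_i\mathbb E_Q\mathrm{Ent}_{Q^i}F$, inequalities (11) and (8) give

$$
\dot H\le-c\,\mathcal H(P_t)\le-(c/A)(H-\zeta).\tag{12}
$$

*Step 3: arbitrary initial states.* Let $G$ be a probability density with respect to $Q^i$. Jensen's and Sobolev's inequalities give

$$
\int G\log G\,dQ^i\le d\log\int G^{1+1/d}\,dQ^i\le C+C\Big(\int\frac{|\nabla G|^2}{G}\,dQ^i\Big)^{1/2}.
$$

Apply this to $G=dP_t^i/dQ^i$, average under $P_t$, and sum over $i$. We get $\mathcal H(P_t)\le CN+C\sqrt{N\mathcal I}$.

By (8) and (11), after enlarging $C$, the function $y=H/N$ satisfies $\dot y\le-DC^{-2}[(y-C)^+]^2$. Hence $y(1)\le C+C^2/D$, whatever the initial law. With (12), this proves (9).

Finally, entropy tensorizes: $H(P|Q)\le\mathcal H(P)$ when $Q$ is a product [17]. For fixed $N$, our $Q$ is a bounded perturbation of a product. The Holley–Stroock argument therefore gives (8) with $\zeta=0$ and some $A=A_N$. Convergence in total variation follows from (9) and Pinsker's inequality. ∎

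### 3.3 Fully plastic swarms

For $p=1$, we have $\sigma=\bar\rho$, and we choose

$$
u_i=\frac{J-(b_i-\bar b)\bar\rho}{\ell},\qquad q_i=\nabla_i\cdot(D\nabla\varphi-b_i\varphi).\tag{13}
$$

**Theorem 2 (Exact control at every swarm size).** *Let $p=1$ and $f\in C^1$. For every design and every $N\ge1$, the law $\pi^{\otimes N}$ is invariant under the feedback (6), (13). From every initial state,*

$$
H(P_t\,|\,\pi^{\otimes N})\le CNe^{-ct}\qquad(t\ge1),\tag{14}
$$

*where $c$ is given by (7) with $\Lambda=\max\bar\rho/\min\bar\rho$. The constants $C,c$ depend only on $d,D,K,\bar\rho,\ell$. As $T\to\infty$, the three costs converge to*

$$
\mathcal C_K+\big(0,\ O(N^{-1/2}),\ O(N^{-1})\big).
$$

*Invariance and (14) remain valid, with the same constants, for arbitrary bounded Borel drifts $b_i(t,x_1,\dots,x_N)$ that are $C^1$ in $x_i$ with bounded $\nabla_i\cdot b_i$.*

**Proof.** Freeze all agents but $i$. The stationarity equations for $\pi$ are

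$$
\nabla_i\cdot(D\nabla\varphi-b_i\varphi)-q_i=0,\qquad
\nabla_i\cdot(D\nabla\ell-b_i\ell-\ell u_i)+q_i=0 .
$$

The first is the definition of $q_i$. The sum of the two left-hand sides is $\mathcal L\bar\rho-\nabla\cdot J=0$. Hence $\pi^{\otimes N}$ is balanced. It is a product, so Lemma 1 applies with $A=1$ and $\zeta=0$.

The long-run costs are the expectations under $\pi^{\otimes N}$ of $\lambda_i$, $(1-\lambda_i)\kappa_i^{FL}$ and $\lambda_i|u_i|^2$. Given the state of agent $i$, both $b_i-\bar b$ and its divergence have mean $O(N^{-1})$ and second moment $O(N^{-1})$, by independence. Substitute in (13) and use $\int(\mathcal L\varphi)^+=\frac12\|\mathcal L\varphi\|$. ∎

**Remark 1.** Take $\ell=m\bar\rho$ and $J=J_0$, with $0<m<1$. The feedback becomes

$$
u_i=\frac{D\nabla\log\bar\rho-b_i}{m},\qquad \kappa_i^{FL}=g_i^++Km,\qquad \kappa_i^{LF}=\frac{1-m}{m}\,g_i^-+K(1-m),
$$

where $g_i=(D\Delta\bar\rho-b_i\cdot\nabla\bar\rho)/\bar\rho-\nabla_i\cdot b_i$.

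An agent uses only its position, the force acting on it, and the divergence of that force. No density is estimated and no message is exchanged. For a uniform target, agents tend to volunteer where the force field compresses and to step down where it expands.

The rate $c=\min\{D/\Lambda,K\}$ does not depend on $m$. One may even take $m=1/N$, which gives one leader on average. The promotion rates then remain bounded, while the bounds on speeds and demotion rates grow like $1/m$.

**Remark 2.** Taking $N=1$ and $b_1=f*\rho_t$ gives (14) along every nonnegative solution of the continuum model of [2] under this feedback, for $p=1$ and $f\in C^1$. No positivity assumption on the leaders' density is needed.

## 4 Extension to Non-plastic Followers

Call $f$ a *potential kernel* if $f(0)=0$ and $f=-\nabla W$ a.e., with $W$ even and Lipschitz. The Morse kernels used in [2] are of this type. Then $h\propto e^{-W*\bar\rho/D}$, so $D\nabla h=\bar bh$.

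Write $\langle\alpha\rangle_W=\iint W(x-y)\,\alpha(dx)\,\alpha(dy)$. The *self-attraction* $\gamma$ is the least nonnegative number such that

$$
\langle\eta-\bar\eta\rangle_W\ge-\gamma H(\eta|\bar\eta)\quad\text{for all }\eta\ge0\text{ of mass }1-p\text{ and finite entropy}.\tag{15}
$$

It vanishes when $p=1$. If $W$ has Fourier series $\sum\hat W_ke^{ik\cdot x}$, Pinsker's inequality gives $\gamma\le2(1-p)\sum_{k\ne0}(\hat W_k)^-$. Thus $\gamma$ also vanishes for *repulsive* kernels, by which we mean that $\hat W_k\ge0$ for all $k\ne0$.

Non-plastic followers cannot balance their own equations. We therefore choose a law under which they are already balanced. Let $\sigma^N=N^{-1}\sum_{i\le n}\delta_{x_i}$, and let $V$ be an even trigonometric polynomial. Define $Q=Z^{-1}e^{-\Xi/D}\nu$, where

$$
\begin{aligned}
\Xi&=\tfrac N2\big[\langle\mu^N-\bar\rho\rangle_W+\langle\sigma^N-\sigma\rangle_V\big],\\
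\xi_i&=W*(\mu^N-\bar\rho)(x_i)+\mathbf 1_{i\le n}\,V*(\sigma^N-\sigma)(x_i),\\
a_i&=\bar b(x_i)+\mathbf 1_{i\le n}\,\nabla V*(\sigma^N-\sigma)(x_i).
\end{aligned}
$$

Expanding the quadratic forms shows that $\Xi-\xi_i$ does not depend on $x_i$. Moreover, $\nabla_i\xi_i=a_i-b_i$ for a.e. $x_i$, and we use this version of the gradient everywhere. The feedback is (6) with

$$
u_i=\frac{D\nabla\sigma-a_i\sigma+e^{\xi_i/D}(J-J_0)}{\ell},\qquad
q_i=e^{\xi_i/D}\,\nabla_i\cdot\big[e^{-\xi_i/D}(D\nabla\varphi-a_i\varphi)\big].\tag{16}
$$

It involves no derivative of $f$ and is bounded uniformly in $N$.

**Theorem 3 (Global convergence with non-plastic followers).** *Let $f$ be a potential kernel, $p>\hat p$ and $\gamma<2D$. There is $V$, independent of $N$, such that the following holds for every design under (6), (16).*

1. *From every initial state, $P_t\to Q$ in total variation. As $N\to\infty$, the long-run error tends to 0 and the long-run costs tend to $\mathcal C_K$.*
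2. *If $\gamma<D$, then $H(P_t|\nu)\le CNe^{-c't}+o(N)$, uniformly in $t\ge1$ and in the initial state, with $C,c'>0$ independent of $N$.*
3. *If $f$ is repulsive, one may take $V=0$, and $o(N)$ may be replaced by $O(1)$.*

**Proof.** *Balance.* We have $Q^i\propto e^{-\xi_i/D}\nu^i$. For any smooth $g$,

$$
D\nabla_i(e^{-\xi_i/D}g)-b_ie^{-\xi_i/D}g=e^{-\xi_i/D}(D\nabla g-a_ig).
$$

For a non-plastic agent, take $g=h$. Since $a_i=\bar b$, this flux vanishes. For a plastic agent, the follower equation is the definition of $q_i$. The sum of the follower and leader equations is

$$
\nabla_i\cdot\big[e^{-\xi_i/D}(D\nabla\sigma-a_i\sigma-\ell u_i)\big]=-\nabla\cdot(J-J_0)=0 .
$$

Thus $Q$ is balanced, and $P_t\to Q$ by Lemma 1. The $\xi_i$ are uniformly bounded, so $\Lambda$ can be chosen independently of $N$.

*Part 1.* Fix $\gamma'\in(\gamma,2D)$, with $\gamma'<D$ if $\gamma<D$. Appendix A provides $V$ such that, uniformly over laws $P$,

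$$
2\,\mathbb E_P\Xi\ge-\gamma'H(P|\nu)-o(N).\tag{17}
$$

Independence gives $\mathbb E_\nu\Xi=O(1)$, so $\log Z\ge-C$ by Jensen's inequality. From the identity

$$
H(P|Q)=H(P|\nu)+\mathbb E_P\Xi/D+\log Z\tag{18}
$$

we deduce

$$
H(P|Q)\ge\Big(1-\frac{\gamma'}{2D}\Big)H(P|\nu)-o(N).\tag{19}
$$

Taking $P=Q$ in (17)–(19) gives $H(Q|\nu)=o(N)$ and $\log Z\le o(N)$.

By (C) and (5), the quantities $\xi_i$, $\nabla_i\xi_i$, $a_i-\bar b$ and $\nabla_i\cdot(a_i-\bar b)$ tend to 0 in $Q$-probability, uniformly in $i$. The same is then true of $u_i-J/\ell$ and $q_i-\mathcal L\varphi$. All of them are bounded, so (C) gives the claimed limits of the error and the costs.

*Part 2.* Apply tensorization for $\nu$, and Jensen's inequality to the normalizing constants of the $Q^i$:

$$
\begin{aligned}
\mathcal H(P)&=\sum_i\mathbb E_P\Big[H(P^i|\nu^i)+\frac{\xi_i}D+\log\int e^{-\xi_i/D}d\nu^i\Big]\\
&\ge H(P|\nu)+\frac1D\,\mathbb E_P\sum_i\Big(\xi_i-\int\xi_i\,d\nu^i\Big).
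\end{aligned}
$$

The last sum equals $2\Xi+O(1)$. To see this, note that moving one agent changes the fields $W*\mu^N$ and $V*\sigma^N$ by $O(1/N)$. Also, the position marginals of the $\nu^i$ sum to $N\bar\rho+O(1)$, and those with $i\le n$ sum to $N\sigma+O(1)$.

Set $\varepsilon=1-\gamma'/D$. By (18) and then (17),

$$
\mathcal H(P)-\varepsilon H(P|Q)\ge(1-\varepsilon)H(P|\nu)+(2-\varepsilon)\,\mathbb E_P\Xi/D-o(N)\ge-o(N).
$$

Hence (8) holds with $A$ independent of $N$ and $\zeta=o(N)$. Combine (9) with (19).

*Part 3.* For a repulsive kernel and $V=0$, we have $\Xi\ge0$. Thus (17) holds with $\gamma'=0$ and no remainder, and every $o(N)$ above becomes $O(1)$. ∎

**Remark 3.** For a repulsive kernel and $J=J_0$, each agent needs only its position and the force $b_i$. When $V\ne0$, finitely many Fourier moments of $\sigma^N$ must also be available.

## 5 Fundamental Limits

We now show that no strategy improves on these feedback laws in the large-swarm limit.

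**Theorem 4 (The feasible budgets).** *If $p<\hat p$, no budget is feasible. If $p>\hat p$, a budget $(m,s,E)$ is feasible if and only if some admissible pair satisfies*

$$
\int\ell\le m,\qquad \frac12\|\mathcal L(\bar\rho-\ell)\|\le s,\qquad \int\frac{|J|^2}{\ell}\le E.\tag{20}
$$

*For $p>\hat p$, every feasible budget is globally attainable in each of the following cases:*

- *$p=1$ and $f\in C^1$;*
- *$f$ is a potential kernel and $\gamma<2D$.*

**Proof.** ($\Rightarrow$) Take a sequence of strategies as in the definition of feasibility. Let $\ell_k,\varphi_k,\eta_k$ be the averages $\mathrm{Av}$ of the empirical measures of the three populations, each normalized by $N$. Along a subsequence, they converge weakly to measures $\ell,\varphi,\eta$.

Since the error vanishes, $\ell+\varphi+\eta=\bar\rho$, so all three limits have bounded densities. By (5), Markov's inequality and the boundedness of $f$,

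$$
\mathrm{Av}\big[\max_i|b_i-\bar b(X_i)|\big]\to0.\tag{21}
$$

Fix a smooth $\psi$. Apply Itô's formula to $N^{-1}\sum_{i>n}\psi(X_i)$, take expectations and divide by $T$. The boundary terms vanish in the limit, and (21) gives $\int\eta\,\mathcal L^*\psi=0$. Therefore $\eta=(1-p)h$. It follows that $\sigma=\ell+\varphi\ge0$, which forces $p\ge\hat p$ and $0\le\ell\le\sigma$. Clearly $\int\ell\le m$.

For a plastic agent, up to a martingale,

$$
d\big[(1-\lambda_i)\psi(X_i)\big]=(1-\lambda_i)(D\Delta\psi+b_i\cdot\nabla\psi)\,dt-\psi(X_i)\,d\lambda_i .
$$

The input does not appear. The number of jumps of $\lambda_i$ is at most one more than twice its number of promotions. Averaging and passing to the limit gives

$$
\Big|\int\varphi\,\mathcal L^*\psi\Big|\le2s\|\psi\|_\infty .
$$

Thus $\|\mathcal L(\bar\rho-\ell)\|=\|\mathcal L\varphi\|\le2s$.

If $E=\infty$, take $J=J_0$. Otherwise let $J_k=\mathrm{Av}[N^{-1}\sum_i\lambda_iu_i\delta_{X_i}]$. For every continuous vector field $v$, Cauchy–Schwarz gives

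$$
\Big|\int v\cdot dJ_k\Big|^2\le\mathsf E\int|v|^2d\ell_k .
$$

A subsequence of $J_k$ therefore converges weakly to a measure $J$ that satisfies the same inequality with $E$ and $\ell$. By the Riesz representation theorem, $J=\ell u$ with $\int\ell|u|^2\le E$. Finally, Itô's formula for $\int\psi\,d\mu^N$ gives $\int\bar\rho\,\mathcal L^*\psi+\int J\cdot\nabla\psi=0$, which is the flux constraint in (2).

($\Leftarrow$) *Smoothing.* Let $(\ell,J)$ satisfy (20), with $J=J_0$ if $E=\infty$. In either case $J\in L^2$, because $\ell$ is bounded.

Take a convex combination with $(\sigma/2,J_0)$, giving the latter a small weight. The budget is exceeded by an arbitrarily small amount, and both $\ell$ and $\varphi=\sigma-\ell$ become bounded away from zero. Now set

$$
\varphi^t=e^{t\mathcal L}\varphi,\qquad \ell^t=\sigma-\varphi^t,\qquad J^t=J_0+e^{t\Delta}(J-J_0).
$$

These functions are smooth for $t>0$, and $\nabla\cdot J^t=\mathcal L\bar\rho$. Both $\varphi^t$ and $\ell^t=e^{t\mathcal L}\ell+(\sigma-e^{t\mathcal L}\sigma)$ are bounded away from zero, uniformly for small $t$.

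The semigroup preserves mass, commutes with $\mathcal L$ and contracts total variation, so the first two costs do not increase. The third converges as $t\to0$, since $J^t\to J$ in $L^2$ and $1/\ell^t\to1/\ell$ boundedly in measure. Taking $K$ small, we obtain designs whose cost $\mathcal C_K$ exceeds the budget by as little as we wish. Theorems 2 and 3 then prove global attainability in the two stated cases.

*General kernels.* Fix such a design. Start from $P_0=\nu$ and use (6) with $u_i=J/\ell$ and $q_i=\mathcal L\varphi$. If $b_i$ were replaced by $\bar b(X_i)$, the agents would be independent and $\nu$ would be invariant. Girsanov's theorem therefore gives

$$
H(P_t|\nu)\le\frac1{4D}\int_0^t\sum_i\mathbb E_{P_{t'}}|b_i-\bar b(x_i)|^2\,dt' .
$$

Under $\nu$, given $x_i$, the difference $b_i-\bar b(x_i)$ is an average of independent bounded centered vectors, up to $O(1/N)$. Hoeffding's inequality gives $\mathbb E_\nu\exp(aN|b_i-\bar b(x_i)|^2)\le2$ for some $a>0$ independent of $N$. By (4), the sum in the integral is at most $a^{-1}(H(P_{t'}|\nu)+\log2)$.

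Gronwall's lemma now yields $H(P_t|\nu)\le e^{Ct}$, which is at most $\sqrt N$ up to time $T=(\log N)/(2C)$. By (C), the error tends to 0 and the costs tend to $\mathcal C_K$. A diagonal sequence over the designs completes the proof. ∎

## 6 Trade-offs Between Leaders, Turnover and Effort

Let $m_*(s)$ be the infimum of the $m$ for which $(m,s,\infty)$ is feasible. Let $E_*(m,s)$ be the infimum of the $E$ for which $(m,s,E)$ is feasible. Two norms of the residual $\mathcal L\bar\rho$ govern these quantities:

$$
s_*=\frac12\|\mathcal L\bar\rho\|,\qquad w_*=\inf\Big\{\int|J|:\ \nabla\cdot J=\mathcal L\bar\rho\Big\}.
$$

### 6.1 Critical turnover

**Theorem 5 (Leaders against turnover).** *Let $p>\hat p$. Then*

$$
m_*(s)=1-\max\Big\{\int\phi:\ \phi\in L^\infty,\ \phi\le\bar\rho,\ \|\mathcal L\phi\|\le2s\Big\}.\tag{22}
$$

*In particular, $m_*$ is convex, nonincreasing and independent of $p$. It satisfies $m_*(0)=\hat p$, and $m_*(s)=0$ if and only if $s\ge s_*$.*

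*Moreover, $E_*(m,s)\ge w_*^2/m$ for all $m>0$ and $s\geq 0$. For every $s>s_*$,*

$$
\lim_{m\downarrow0}m\,E_*(m,s)=w_*^2 .
$$

**Proof.** Put $\phi=\bar\rho-\ell$ in Theorem 4. This gives (22) with the additional constraint $\phi\ge\bar\eta$, and the maximum is attained by weak-* compactness.

To remove this constraint, note that

$$
\frac12\|\mathcal L\phi\|=\sup_{t>0}\frac1t\int(\phi-e^{t\mathcal L}\phi)^+ .
$$

Indeed, the integral equals $\frac12\|\phi-e^{t\mathcal L}\phi\|$ by conservation of mass. One inequality then follows from contractivity of the semigroup, and the other from lower semicontinuity as $t\to0$.

Let $\tilde\phi=\max(\phi,\bar\eta)\le\bar\rho$. The semigroup preserves order and fixes $\bar\eta$, so $e^{t\mathcal L}\tilde\phi\ge\max(e^{t\mathcal L}\phi,\bar\eta)$. Consequently

$$
(\tilde\phi-e^{t\mathcal L}\tilde\phi)^+\le(\phi-e^{t\mathcal L}\phi)^+ .
$$

Thus $\tilde\phi$ has at least the mass of $\phi$ and at most its turnover. This proves (22).

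For $s=0$, $\phi$ is a multiple of $h$, which gives $m_*(0)=\hat p$. The maximum in (22) equals 1 exactly when $\phi=\bar\rho$ is allowed, that is, when $s\ge s_*$.

Cauchy–Schwarz gives $\int\ell\cdot\int|J|^2/\ell\ge(\int|J|)^2\ge w_*^2$. Conversely, by mollifying $J-J_0$, choose a smooth flux with $\nabla\cdot J=\mathcal L\bar\rho$ and $\int|J|\le w_*+\varepsilon$. Put $g=(|J|^2+\varepsilon^2)^{1/2}$ and $\ell=mg/\int g$. For small $m$, this pair is admissible, has turnover $s_*+O(m)\le s$, and has effort at most $(\int g)^2/m$. Let $m\to0$ and then $\varepsilon\to0$. ∎

**Remark 4.** The threshold $\hat p$ of [2] is therefore also the leader fraction needed at vanishing turnover. Raising $p$ further saves no leaders; the saving comes from turnover. Unless the target is already stationary, having few leaders costs an effort of order $1/m$. In that regime, the proof places the leaders in proportion to the magnitude of a nearly optimal transport flux. This is the mass optimization principle of Bouchitté and Buttazzo [18].

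**Example.** Let $d=1$, $f(x)=\sin x$, $\bar\rho=(1+\frac12\cos x)/(2\pi)$ and $D=0.05$. Then $\bar b=\frac14\sin x$ and $h\propto e^{-5\cos x}$. With $I_0$ the modified Bessel function,

$$
\hat p=1-\tfrac12e^{-5}I_0(5)\approx0.908,\qquad
s_*=\frac1{16\pi}\int_{-\pi}^{\pi}|1.1\cos x+0.5\cos2x|\,dx\le\frac{0.4}{\pi}<\frac17 .
$$

With fixed roles, more than 90% of the swarm must lead. When $p>\hat p$, one promotion per agent every seven time units allows an arbitrarily small leader fraction. The kernel is repulsive, so this holds from every initial state.

### 6.2 Slow turnover

**Theorem 6 (Dependence on the dimension).** *Let $p>\hat p$. Suppose that $\bar\rho/h$ has a unique minimizer $x_0$, with positive definite Hessian. As $s\downarrow0$,*

$$
\hat p-m_*(s)=
\begin{cases}
\tau_*s+O(s^2), & d=1,\\[4pt]
(1+o(1))\,\dfrac{s\log(1/s)}{4\pi Dh(x_0)}, & d=2,\\[8pt]
\Theta(s^{2/d}), & d\ge3 .
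\end{cases}
$$

*Here $\tau_*=\max_y\tau(y)$, where $\tau(y)$ is the mean time that the diffusion with generator $\mathcal L^*$ takes to reach $x_0$ from $y$.*

**Proof.** Put $r_0=1-\hat p$. By (22), the saving $\hat p-m_*(s)$ is the largest possible value of $\int\phi-r_0$. The hypothesis gives, for some $c_0>0$,

$$
c_0|x-x_0|^2\le\bar\rho/h-r_0\le C|x-x_0|^2 .\tag{23}
$$

*Dimension one.* We have $\tau(x_0)=0$ and $\mathcal L^*\tau=-1+\delta_{x_0}/h(x_0)$. The coefficient of the Dirac mass follows by integrating against $h$. If $\mathcal L\phi$ is a measure, then $\phi$ is Lipschitz, and integration by parts gives

$$
\int\phi=\frac{\phi(x_0)}{h(x_0)}-\int\tau\,d(\mathcal L\phi).\tag{24}
$$

For any competitor in (22), the right-hand side is at most $r_0+\tau_*s$.

Conversely, let $y_0$ maximize $\tau$, and solve $\mathcal LG=\delta_{x_0}-\delta_{y_0}$ with $G(x_0)=0$. Then $\int G=\tau_*$ by (24). Since $G$ is Lipschitz, $sG/h\le C_1s^2+c_0|x-x_0|^2$ for some $C_1$. Thus $\phi=(r_0-C_1s^2)h+sG$ is a competitor, and its mass is $r_0+\tau_*s-C_1s^2$.

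*Upper bound for $d\ge2$.* Let $B_\varepsilon$ be the ball of radius $\varepsilon$ about $x_0$. Take a smooth $k$ supported in $B_\varepsilon$, with $0\le k\le C\varepsilon^{-d}$ and $\int kh=1$. Then $\int k=1/h(x_0)+O(\varepsilon)$. The function

$$
\psi=\int_0^\infty(e^{t\mathcal L^*}k-1)\,dt
$$

solves $\mathcal L^*\psi=1-k$. For any competitor, $\mathcal L\phi$ has total mass zero, so (23) gives

$$
\int\phi=\int k\phi+\int\psi\,d(\mathcal L\phi)\le r_0+C\varepsilon^2+s\,(\max\psi-\min\psi).
$$

For $t\le1$, the transition density of $\mathcal L^*$ is at most $(4\pi Dt)^{-d/2}(1+C\sqrt t)$, by the parametrix expansion [16]. For $t\ge1$, it converges to $h$ uniformly and exponentially, by Doeblin's theorem. Hence

$$
\max\psi-\min\psi\le C+\int_0^1\min\Big\{C\varepsilon^{-d},\ \frac{(1+C\sqrt t)\int k}{(4\pi Dt)^{d/2}}\Big\}dt .
$$

This is at most $\log(\varepsilon^{-2})/(4\pi Dh(x_0))+C$ for $d=2$, and at most $C\varepsilon^{2-d}$ for $d\ge3$. Choose $\varepsilon=s^{1/d}$.

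*Lower bound for $d\ge2$.* Let $0\le\chi\le1$ with $\chi=1$ on $B_\varepsilon$, and set

$$
\delta=c_0\varepsilon^2,\qquad \phi=h\,[r_0+\delta(1-\chi)].
$$

Then $\phi\le\bar\rho$ by (23), and

$$
\mathcal L\phi=-\delta\big[Dh\Delta\chi+(2D\nabla h-\bar bh)\cdot\nabla\chi\big].
$$

For $d\ge3$, let $\chi$ be a rescaled smooth bump supported in $B_{2\varepsilon}$. The turnover is at most $C\varepsilon^d$, and the saving is at least $\delta/2$ for small $\varepsilon$. This gives the order $s^{2/d}$.

For $d=2$, fix a small radius $R$ and take

$$
\chi=\min\Big\{1,\ \frac{[\log(R/|x-x_0|)]^+}{\log(R/\varepsilon)}\Big\}.
$$

Its Laplacian consists of two measures on circles, each of total variation $2\pi/\log(R/\varepsilon)$. Also, $\int|\nabla\chi|\le2\pi R/\log(R/\varepsilon)$. The turnover is therefore at most

$$
s(\varepsilon)=\frac{\delta\,(2\pi Dh(x_0)+CR)}{\log(R/\varepsilon)},
$$

and the saving is at least $\delta(1-CR^2)$. Choose $\varepsilon$ so that $s(\varepsilon)=s$. Then $\log(R/\varepsilon)\sim\frac12\log(1/s)$. Letting $s\to0$ and then $R\to0$ gives the claimed constant. ∎

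**Remark 5.** Under this hypothesis, $m_*$ has infinite slope at zero for $d\ge2$. Followers can be added everywhere except near the bottleneck $x_0$, and in two or more dimensions they reach it rarely. A few promotions there replace many permanent leaders.

## 7 Conclusions

The convex constraints (2) and (20) describe exactly what it costs to hold a large plastic swarm at a target density when $p>\hat p$. They show that turnover replaces leaders, by an amount that depends on the dimension, and that a small leader fraction is paid for in effort. For fully plastic swarms with $C^1$ kernels, a decentralized rule approaches every optimal trade-off and has an exact product equilibrium at every size.

Some questions remain open. Outside the two cases of Theorem 4, we prove sufficiency only from a prepared initial law and over horizons of order $\log N$. In particular, we do not characterize global attainability when non-plastic followers attract one another strongly, and we do not treat the borderline case $p=\hat p$. The optimal costs are long-run averages in the large-swarm limit, and the guaranteed convergence rate may deteriorate as a design approaches the optimum. Finally, the feedback laws assume exact measurements of local forces and, in Theorem 2, of their divergence.

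## Appendix A: Choice of the Auxiliary Kernel

**Lemma 7.** *In the setting of Sec. 4, for every $\gamma'>\gamma$ there is an even trigonometric polynomial $V$ for which (17) holds.*

**Proof.** Let $\sigma'$ and $\eta'$ be nonnegative measures of masses $p$ and $1-p$, with

$$
I=H(\sigma'|\sigma)+H(\eta'|\bar\eta)<\infty .
$$

Put $\alpha=\sigma'-\sigma$, $\beta=\eta'-\bar\eta$ and $y=\|\alpha\|+2\|\beta\|$. Pinsker's inequality gives $y^2\le10I$. By (15),

$$
\langle\alpha+\beta\rangle_W=\langle\beta\rangle_W+\int(W*\alpha)\,d(\alpha+2\beta)\ge-\gamma I-y\|W*\alpha\|_\infty .
$$

Let $\varepsilon=(\gamma'-\gamma)/20$. Approximate $W$ uniformly within $\varepsilon$ by a trigonometric polynomial with frequency set $\Sigma$. With $z^2=\sum_{k\in\Sigma}|\int e^{ik\cdot x}d\alpha|^2$, we have $\|W*\alpha\|_\infty\le C_\varepsilon z+\varepsilon y$. Hence

$$
y\|W*\alpha\|_\infty\le2\varepsilon y^2+\frac{C_\varepsilon^2}{4\varepsilon}z^2 .
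$$

Choose $V=\frac{C_\varepsilon^2}{4\varepsilon}\sum_{k\in\Sigma}\cos(k\cdot x)$. The last term is then $\langle\alpha\rangle_V$, and

$$
\langle\alpha+\beta\rangle_W+\langle\alpha\rangle_V\ge-\gamma'I .\tag{25}
$$

Under $\nu$, the pair $(\sigma^N,\mu^N-\sigma^N)$ satisfies Sanov's large deviation principle with speed $N$ and rate function $I$. The left-hand side of (25) is bounded and weakly continuous. Varadhan's lemma [19] therefore gives

$$
\lim_{N\to\infty}\frac1N\log\mathbb E_\nu e^{-2\Xi/\gamma'}
=\sup_{\sigma',\eta'}\Big\{-\frac{\langle\alpha+\beta\rangle_W+\langle\alpha\rangle_V}{\gamma'}-I\Big\}=0 .
$$

Applying (4) with $g=-2\Xi/\gamma'$ proves (17). ∎

## References

[1] B. Voelkl et al., "Matching times of leading and following suggest cooperation through direct reciprocity during V-formation flight in ibis," *Proc. Natl. Acad. Sci. USA*, vol. 112, 2015.

[2] G. C. Maffettone, A. Boldini, M. di Bernardo, and M. Porfiri, "Bio-inspired density control of multi-agent swarms via leader-follower plasticity," arXiv:2507.15781.

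[3] M. di Bernardo, "Multi-scale control of large agent populations: From density dynamics to individual actuation," arXiv:2603.15160.

[4] G. C. Maffettone, A. Boldini, M. Porfiri, and M. di Bernardo, "Leader-follower density control of spatial dynamics in large-scale multi-agent systems," *IEEE Trans. Autom. Control*, vol. 70, 2025.

[5] G. Albi, M. Bongini, F. Rossi, and F. Solombrino, "Leader formation with mean-field birth and death models," arXiv:1812.07074.

[6] G. Albi, S. Almi, M. Morandotti, and F. Solombrino, "Mean-field selective optimal control via transient leadership," arXiv:2106.07254.

[7] K. Elamvazhuthi, H. Kuiper, M. Kawski, and S. Berman, "Bilinear controllability of a class of advection–diffusion–reaction systems," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[8] J. M. Horowitz, K. Zhou, and J. L. England, "Minimum energetic cost to maintain a target nonequilibrium state," *Phys. Rev. E*, vol. 95, 2017.

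[9] D. Kalise, L. M. Moschen, and G. A. Pavliotis, "Mean-field feedback control on N-agent swarms: long-time local stabilization guarantees," arXiv:2612.45336.

[10] J. Bierkens, P. Fearnhead, and G. Roberts, "The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data," *Ann. Statist.*, vol. 47, 2019.

[11] A. Q. Wang, M. Pollock, G. O. Roberts, and D. Steinsaltz, "Regeneration-enriched Markov processes with application to Monte Carlo," arXiv:1910.05037.

[12] T. G. Kurtz and R. H. Stockbridge, "Existence of Markov controls and characterization of optimal Markov controls," *SIAM J. Control Optim.*, vol. 36, 1998.

[13] D. Bresch, P.-E. Jabin, and Z. Wang, "On mean-field limits and quantitative estimates with a large class of singular kernels: Application to the Patlak–Keller–Segel model," *C. R. Math.*, vol. 357, 2019.

[14] F. Chen, Z. Ren, and S. Wang, "Uniform-in-time propagation of chaos for mean field Langevin dynamics," arXiv:2212.03050.

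[15] P.-E. Jabin and Z. Wang, "Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels," *Invent. Math.*, vol. 214, 2018.

[16] O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva, *Linear and Quasi-linear Equations of Parabolic Type*. AMS, 1968.

[17] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[18] G. Bouchitté and G. Buttazzo, "Characterization of optimal shapes and masses through Monge–Kantorovich equation," *J. Eur. Math. Soc.*, vol. 3, 2001.

[19] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
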